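# The Price of Adaptivity in Episodic Markovian Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning with bandit feedback in a known episodic Markov decision process (MDP) with $L$ layers, state space $\mathcal X$ and action space $\mathcal A$. The usual regret bounds for this problem, including that of Online Relative Entropy Policy Search, hold whether the losses are fixed in advance or chosen in reaction to the learner. We show that these two cases can be very far apart, and we determine how far. The largest possible ratio between the minimax regrets against adaptive and oblivious adversaries is $|\mathcal A|^{(L-1)/2}$, up to a factor polynomial in $L\log|\mathcal A|$. The gap can also be polynomial in the size of the MDP. On a family of trees with bounded branching, an adaptive adversary forces regret of order $\sqrt{|\mathcal X||\mathcal A|T}$ in $T$ episodes, while our algorithm achieves $\widetilde O(|\mathcal X|^{-c}\sqrt{|\mathcal X||\mathcal A|T})$ on every fixed loss sequence, for a constant $c>0$. Hence no guarantee that holds against adaptive adversaries can be matched, on every MDP, by a lower bound in the oblivious model.

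## 1 Introduction

This paper is about a learner who repeatedly traverses a known MDP whose losses change from one episode to the next. The learner sees only the losses on its own trajectory, and competes with the best fixed policy. The losses may come from an *oblivious* adversary, who fixes them beforehand, or from an *adaptive* one, who reacts to earlier trajectories. The first models an exogenous environment and the second models an opponent. We ask how much harder the second problem can be when the MDP is the same.

Online learning in MDPs was introduced by Even-Dar et al. [6], and the episodic version by Neu et al. [18]. Zimin and Neu [27] proposed Online Relative Entropy Policy Search (O-REPS), whose regret is $\widetilde O(\sqrt{L|\mathcal X||\mathcal A|T})$. This rate is optimal for the worst MDP of a given size, and they left open the question of a problem-dependent lower bound. Their model has an oblivious adversary, but their proof uses only the conditional unbiasedness of the loss estimates, so it applies to adaptive adversaries as well. This is typical, and in the basic cases nothing is lost. The two adversaries are equivalent under full information [5, Section 4.1], and equivalent up to constants for multi-armed bandits [2, 3].

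We show that a great deal is lost in MDPs. Consider a choice among $m$ copies of a large subproblem. An adaptive adversary can make the learner pay for learning all of them. Against an oblivious adversary, the learner can estimate the *optimal value* of every copy without learning a good policy in any of them. It can then use these values to select, online, a polylogarithmic number of copies in which to learn. The resulting algorithm, Shortlist Policy Search (SPS), pays essentially for one copy.

Write $\mathfrak R^{\rm obl}_T(M)$ and $\mathfrak R^{\rm ad}_T(M)$ for the two minimax regrets in an MDP $M$. Our main result is that, for all $L\ge2$ and $|\mathcal A|\ge2$,

$$
\frac{c\,|\mathcal A|^{(L-1)/2}}{(L\log|\mathcal A|)^{7/2}}\;\le\;\sup_{M,T}\frac{\mathfrak R^{\rm ad}_T(M)}{\mathfrak R^{\rm obl}_T(M)}\;\le\;C\,|\mathcal A|^{(L-1)/2}. \tag{1}
$$

The supremum is over all $T$ and all MDPs with $L$ layers and $|\mathcal A|$ actions. We also give MDPs in which the ratio is a fixed power of $|\mathcal X|$ over an exponentially long range of $T$. Section 5 compares these results with earlier work.

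Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences. We write $k=|\mathcal A|\ge2$ and $K=k+1$, and $\mathbb I\{\cdot\}$ denotes an indicator.

## 2 Problem definition

An MDP $M=\{\mathcal X,\mathcal A,P\}$ has disjoint layers $\mathcal X_0,\dots,\mathcal X_L$, of which the first and last are singletons. The known kernel $P$ leads from each layer to the next. Figure 1 gives the protocol.

---

**For** $t=1,\dots,T$:

1. The adversary selects $\ell_t:\mathcal X\times\mathcal A\to[0,1]$. An oblivious adversary fixes all these functions in advance. An adaptive one may use the earlier trajectories.
2. **For** $h=0,\dots,L-1$, the learner sees $x_h(t)\in\mathcal X_h$, chooses $a_h(t)$, observes $\ell_t(x_h(t),a_h(t))$, and moves according to $P$.

---

Figure 1: The protocol with the two types of adversary.

Let $q^\pi(x,a)$ be the probability that policy $\pi$ visits $(x,a)$, and let $q^\pi(x)=\sum_aq^\pi(x,a)$. The regret is

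$$
\max_\pi\ \mathbb E\sum_{t=1}^T\Big(\sum_{h=0}^{L-1}\ell_t(x_h(t),a_h(t))-\langle q^\pi,\ell_t\rangle\Big).
$$

Its minimax values against the two types of adversary are $\mathfrak R^{\rm obl}_T(M)\le\mathfrak R^{\rm ad}_T(M)$. The maximum stands outside the expectation, which only strengthens our adaptive lower bounds.

Our examples are built from trees. The tree $\mathcal T(k,n,D)$, with $n\ge2$, starts with a uniform draw among $n$ states of depth 1. At depth $d<D$, each of the $k$ actions leads to a uniform draw among $n$ new states. At depth $D$, each action leads to a new *leaf*, of depth $D+1$. For a function $G$ on the leaves, $V(G)$ is the largest expectation of $G$ that a policy can achieve. A deterministic policy is determined by its action after each sequence of chance outcomes, so there are at most $k^{2n^D}$ distinct ones.

For $m=k^H$ with $H\ge1$, the MDP $M(m,k,n,D)$ uses its first $H$ actions to select one of $m$ disjoint copies of $\mathcal T(k,n,D)$. Leaves are identified with the last state-action pairs of the episode. Thus $L=H+D$, and the number of leaves $N=m(kn)^D$ satisfies

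$$
N\le|\mathcal X||\mathcal A|\le2N .
$$

We merge the first $H$ layers into one *root* state $o$ of depth 0 with $m$ actions. A *node* is a state or a leaf. The *gain* $g_t(z)\in[0,1]$ of a leaf is one minus the average of $\ell_t$ along the path to $z$. The learner observes the gain of the leaf it reaches, and its regret is $L$ times its regret in gains.

## 3 The algorithm: SPS

SPS runs on $M(m,k,n,D)$. Put

$$
\gamma=\frac1{2m},\qquad \alpha=\frac{\gamma}{m+1}.
$$

We describe three components and then combine them. The first is standard: it is Exp4 [3] with fixed share [8] and implicit exploration [17]. Both lemmas of this section are proved in the supplementary material.

**Lemma 1.** *Let $\mathcal E$ be a finite set of experts. In round $t$, expert $e$ proposes a distribution $u_{t,e}$ on the leaves, determined by the past, with $\sum_z\max_eu_{t,e}(z)\le\Gamma$. A learner forms a mixture $p_t$ of these distributions. With probability $\rho$, independently of the past, it sees a leaf drawn from $p_t$ and its gain. For every $\delta\le1/2$ there is a learner such that, with probability at least $1-\delta$, all experts $e$ and intervals $I\subseteq[1,T]$ satisfy*

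$$
\sum_{t\in I}\langle u_{t,e}-p_t,g_t\rangle\le C\sqrt{(\Gamma T/\rho)\log(|\mathcal E|T/\delta)} .
$$

The second component estimates optimal values. A *probing scheme* for $\mathcal T(K,n,D)$ draws a random *secret* once. Given the secret, it specifies a randomized way of walking down the tree. Each walk ends in one of finitely many *channels*. Channel $w$ has probability $\theta_w$ and determines the leaf $z(w)$ that was reached. We require that the walk, averaged over the secret, is that of the uniform policy.

The scheme also specifies an estimate $\widehat V$, computed from the secret and one counter $Y_w$ per channel. Suppose that, given the secret, the counters are independent Poisson variables with means $\alpha\theta_wG(z(w))$. The scheme has *accuracy* $\sigma$ if, for every $G$ with values in $[0,T]$,

$$
\mathbb P\big[|\widehat V-V(G)|>\sigma\big]\le(mT)^{-4}.
$$

**Proposition 1.**

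*(a) Let $D=1$ and let $n$ be large enough in terms of $k$ and $m$. For $T\le mN$, there is a scheme with accuracy $\sigma=n$.*

*(b) There are constants $k\ge4$ and $n$ such that, for every $D$ and whenever $\alpha T\ge(2Kn)^D$, there is a scheme with accuracy*

$$
\sigma=C(k^{2/3}n)^{D/2}\sqrt{T/\alpha}\,\log(mT).
$$

Estimating every leaf separately would give $Kn$ in place of $k^{2/3}n$. The next lemma lets us use these schemes on actual episodes.

**Lemma 2.** *In each of finitely many independent rounds, let at most one coordinate of $Y$, initially zero, be increased by one. Let coordinate $w$ be increased in round $t$ with probability $p_{t,w}\le\theta_w/2$, where $\sum_w\theta_w=1$. If $Y'$ has independent Poisson coordinates and the same mean as $Y$, then $\mathbb P[Y\in E]\le\sqrt{2\,\mathbb P[Y'\in E]}$ for every set $E$.*

The third component decides where to learn. Sequences $F_0,\dots,F_m$ with $F_i(0)=0$ are revealed online. After seeing their values at time $t$, a rule outputs a *shortlist* $S_t$, with $0\in S_0\subseteq S_1\subseteq\cdots$. A *plan* on an interval is a partition of it into segments $(t_{j-1},t_j]$ with labels $i_j\in S_{t_{j-1}}$. For a switching cost $\kappa>0$, its value is

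$$
\sum_j\big(F_{i_j}(t_j)-F_{i_j}(t_{j-1})-\kappa\big).
$$

**Proposition 2.** *Let $R>0$ and $\nu\ge\log(2m+R/\kappa)$. There is a randomized rule that always keeps $|S_T|\le C\nu^3$ and has the following property. Fix any sequences such that, in one step, no $F_i$ rises by more than $\kappa$ and $F_0$ does not fall by more than $\kappa$. With probability at least $1-e^{-\nu}$, some plan on $(0,T]$ has value at least*

$$
\min\{\max_iF_i(T),\,F_0(T)+R\}-C\nu\kappa .
$$

We can now define SPS. Fix a probing scheme of accuracy $\sigma$ and a large universal constant $C_0$, and set

$$
R=\min\Big\{T,\ C_0\sqrt{DNT\log(NT)/\gamma}\Big\},\qquad U=\sqrt{k^DT\big(n^D\log k+\log(mT)\big)},
$$

$$
\nu=\log(2m+R/U),\qquad \kappa=C_0(\nu^{3/2}U+\sigma).
$$

Here $U$ is the cost of learning one copy, and $R$ is the regret of a rarely trained learner on the whole MDP.

**Local learners and removal.** Every state $x$, including the root, has a learner $\mathcal B_x$ from Lemma 1. Its experts are the deterministic policies started at $x$, and $\delta=1/(NT)$. To *exit* at $x$ means to finish the episode with $\mathcal B_x$. Let $b_t(x)$ be the expected gain of doing so in episode $t$, with $b_t(z)=g_t(z)$ for leaves, and let $B_t(x)=\sum_{s\le t}b_s(x)$. For any function on nodes, a bar denotes its average over the children of a pair, as in $\bar b_t(x,a)$.

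The algorithm keeps estimates $\widehat B_t(x)$, and it may permanently remove pairs from exploration. A node or pair is *live* in an episode if no pair on the path to it, itself included, was removed before that episode.

**Extended policies.** A walk in $\mathcal T(K,n,D)$ is *executed with index* $i\ge1$ by entering copy $i$ and interpreting the additional action $K$ as an exit. With index $0$, we exit at the root immediately. After an exit, the walk in $\mathcal T(K,n,D)$ is completed by simulation. For a leaf $z$ of that tree, let $x(i,z)$ be the state at which we exit, or the real leaf if there is no exit.

An *extended policy* is a deterministic policy of $\mathcal T(K,n,D)$ together with an index. The main learner $\mathcal B^\star$ uses Lemma 1 with $\delta=1/(2T)$, and its experts are all the extended policies. In episode $t$, any expert whose index is outside $S_{t-1}$ exits at the root instead.

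---

Draw the secret, and set all estimates and counters to zero. In episode $t$, independently choose one of the following.

1. **Train** (probability $\gamma$). Draw $d$ uniformly from $\{0,\dots,D+1\}$. Take uniform actions until a node $x$ of depth $d$ is reached. If $x$ is a state, exit there and update $\mathcal B_x$. Add the observed gain divided by $\rho_x$ to $\widehat B(x)$, where $\rho_x$ is $\gamma/(D+2)$ divided by the number of nodes of depth $d$.
2. **Probe** (probability $(1-\gamma)\gamma$). Draw $i$ uniformly from $\{0,\dots,m\}$ and execute a walk of the scheme with index $i$. If its channel is $w$, increase $Y_{i,w}$ by one with probability equal to the observed gain.
3. **Exploit** (probability $(1-\gamma)^2$). Follow $\mathcal B^\star$ and update it.

If a training or probing walk is about to use a removed pair, it exits at its current state and records nothing.

At the end of the episode:

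- For each $i$, apply $\widehat V$ to the counters $Y_{i,w}\,\mathbb I\{x(i,z(w))\text{ is live in episode }t\}$. Divide by $1-\gamma$ to obtain $\widehat F_i(t)$.
- Feed these values to the rule of Proposition 2 to obtain $S_t$.
- If $R<T$, remove every live pair with $\overline{\widehat B}_t(x,a)-\widehat B_t(x)<-4R$.

---

Figure 2: Shortlist Policy Search.

It remains to prove the two propositions. The first uses polynomial approximation, as in the estimation of distribution functionals [24]. Part (b) applies recursively the Chebyshev polynomial behind approximate inclusion-exclusion [16].

*Proof of Proposition 1.* (a) Use uniform actions and one channel per leaf. The counters $Y_x$ at a state $x$ have means $\mu_{x,a}=\alpha G(x,a)/(Kn)\le1$, and $V(G)=(K/\alpha)\sum_x\max_a\mu_{x,a}$.

Let $\varepsilon=\alpha/(2K)$. By the Weierstrass theorem, some polynomial $\sum_yh(y)\mu^y/y!$ is within $\varepsilon$ of $e^{\sum_a\mu_a}\max_a\mu_a$ on $[0,1]^K$. Hence $|\mathbb Eh(Y_x)-\max_a\mu_{x,a}|\le\varepsilon$. The function $h$ is bounded and depends only on $k$ and $m$.

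Set $\widehat V=(K/\alpha)\sum_xh(Y_x)$. By Hoeffding's inequality, its error exceeds $2\varepsilon Kn/\alpha=n$ with probability exponentially small in $n$. For large $n$ this is below $(m^3kn)^{-4}\le(mT)^{-4}$.

(b) Write $\|X\|=\inf\{s>0:\mathbb Ee^{|X|/s}\le2\}$. We use four standard facts about this norm (see [23, Chapter 2]):

- $\mathbb P[|X|\ge y]\le2e^{-y/\|X\|}$.
- $\|\max_{a\le K}|X_a|\|\le C\log K\max_a\|X_a\|$.
- For independent variables, $\|\frac1n\sum_{j\le n}(X_j-\mathbb EX_j)\|\le Cn^{-1/2}\max_j\|X_j\|$.
- A centered Poisson variable with parameter $\mu$ has norm at most $C_1\sqrt{\max\{\mu,1\}}$, for a universal $C_1$.

Treating $\alpha$ as a free parameter, we construct by induction on $D$ a scheme with

$$
\|\widehat V-V(G)\|\le C_1(k^{2/3}n)^{D/2}\sqrt{T/\alpha}\qquad\text{whenever }\alpha T\ge(2Kn)^D. \tag{2}
$$

The tail bound then gives the claim. For $D=0$ the tree is a single leaf, and $\widehat V=Y/\alpha$ works.

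Let $r=\lceil3\sqrt K\log K\rceil$, which is at most $K$ for large $k$. Let $y_0=1/(2K)$, let $\mathrm{Ch}_r$ be the Chebyshev polynomial of degree $r$, and define

$$
p(y)=1-\mathrm{Ch}_r\Big(\frac{1+y_0-2y}{1-y_0}\Big)\Big/\mathrm{Ch}_r\Big(\frac{1+y_0}{1-y_0}\Big)=\sum_{j=1}^rc_jy^j .
$$

The denominator is at least $\frac12e^{2r\sqrt{y_0}}\ge K^2$. So $|p-1|\le K^{-2}$ on $[y_0,1]$, and $|p-1|\le1$ on $[0,1]$. Markov's inequality for polynomials gives $|p'|\le2r^2$, and hence $p(y)\le2r^2y$, on $[0,1]$.

Give each state of depth 1 a set of $K+r$ *ports*. For each action there is a coarse port, used with probability $1/(2K)$. There are also $r$ fine ports, each used with probability $1/(2r)$. Their actions $a_1,\dots,a_r$ are independent, uniform, and part of the secret. Behind every port runs an independent copy of the scheme of depth $D-1$, with its own secret and channels. Averaged over the secret, all actions are uniform.

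Fix a state of depth 1. Let $v_a$ be the optimal value after action $a$, and let $v=\max_av_a$. Put

$$
s=C_1(k^{2/3}n)^{(D-1)/2}\sqrt{2rnT/\alpha},\qquad s'=s\sqrt{K/r}.
$$

By induction, the coarse ports return estimates $X_a$ with $\|X_a-v_a\|\le s'$. The fine ports return i.i.d. estimates $X'_1,\dots,X'_r$, independent of the coarse ones. Conditionally on $a_j=a$, we have $\|X_j'-v_a\|\le s$. With $X=\max_aX_a$ and $\beta=2s'\log K$, define

$$
\widehat v=X-\beta+\int_{X-\beta}^{X+\beta}\sum_{j=1}^rc_j\,\mathbb I\{X'_1>u,\dots,X'_j>u\}\,du .
$$

The integrand has mean $p(\mu(u))$, where $\mu(u)=\mathbb P[X'_1>u]$. If the integrand were $\mathbb I\{u<v\}$, the absolute error would be $(|X-v|-\beta)_+$, whose mean is at most $2Ks'e^{-\beta/s'}\le2s$.

For $u\le v-2s$ we have $\mu(u)\ge(1-2e^{-2})/K\ge y_0$. For $u\ge v$ we have $\mu(u)\le2e^{-(u-v)/s}$. Splitting the integral at these two points gives

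$$
|\mathbb E\widehat v-v|\le2s+2\beta K^{-2}+2s+\int_0^\infty\min\{2,4r^2e^{-y/s}\}\,dy\le Cs\log K .
$$

Also $|\widehat v-v|\le|X-v|+\beta+2\beta\sum_j|c_j|$. Therefore $\|\widehat v-v\|\le C_Ks$, where $C_K$ depends only on $K$.

Let $\widehat V$ be the average of the $n$ independent estimates $\widehat v$. For $n\ge C_K^2$, its error has norm at most $Cs\log K$. This proves (2) as soon as $C\sqrt{2r}\log K\le k^{1/3}$, which holds for a large enough constant $k$. $\square$

The next proof combines perturbed leaders [11] with repeated halving of the deficit. Small pools of experts, and bootstrapping one learner on another, were used for memory-bounded prediction in [19, 20].

*Proof of Proposition 2.* Let $F^\star=\min\{\max_iF_i(T),F_0(T)+R\}$, $\zeta=\lceil\log_2(m+1)\rceil$ and $J=4(\zeta+1)$. Suppose some shortlists are already being produced online. Let $W(t)$ be the best value of a plan on $(0,t]$, with $W(0)=0$. We describe a *stage* that enlarges the lists. If $F^\star-W(T)\le\Delta$ and $\Delta\ge24J\kappa$, it reduces this deficit to at most $\Delta/2$.

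Two observations are needed. First, cutting an optimal plan at time $s$ shows that $(s,t]$ has a plan of value at least $W(t)-W(s)-\kappa$. Second, appending a segment with label 0 shows that $W(t)\ge W(t-1)-2\kappa$. So $F_i-W$ rises by at most $3\kappa$ per step.

Put $\lambda=\Delta/J$. For $0\le j\le J$, say that *event* $(i,j)$ occurs at the first time $\tau_{i,j}\ge0$ at which $F_i-W\ge j\lambda$. Order the events by time, breaking ties lexicographically. Draw independent $Z_i\in\{0,\dots,\zeta\}$ with $\mathbb P[Z_i\ge u]=2^{-u}$ in this range. The *score* of $(i,j)$ is $j+Z_i$. Add $i$ to the list whenever one of its events has a score at least as large as all earlier scores.

*Number of additions.* The order of the events does not depend on the $Z_i$. Given the other variables, event $(i,j)$ causes an addition exactly when $Z_i\ge u$, for some $u$. It sets a strict record exactly when $Z_i\ge u+1$. We always have

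$$
\mathbb P[Z_i\ge u]\le2\,\mathbb P[Z_i\ge u+1]+2^{-\zeta}.
$$

There are at most $J+\zeta+1$ strict records and at most $(m+1)(J+1)$ events. The expected number of additions is therefore at most $CJ$.

*Improvement.* Let $d=F^\star-W(T)$. For every integer $v$ with $\zeta<v\le d/\lambda$, some event has score at least $v$. Let $(i,j)$ be the first one. Then $j\ge1$, its score is exactly $v$, and $(i,j-1)$ has score $v-1$. Hence $i$ was listed by time $\tau_{i,j-1}$. On $(\tau_{i,j-1},\tau_{i,j}]$, the function $F_i-W$ rises by at least $\lambda-3\kappa$.

These intervals are disjoint, because the interval for $v+1$ begins with an event of score $v$. Their number $p$ satisfies $d/\lambda-\zeta-1\le p\le J$. Use them as segments, and fill the gaps by the first observation. The resulting plan has value at least

$$
W(T)+p\lambda-(5p+1)\kappa\ \ge\ F^\star-\Delta/4-6J\kappa\ \ge\ F^\star-\Delta/2 .
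$$

The list $\{0\}$ has deficit at most $R+\kappa$. Run stages with $\Delta=R+\kappa,(R+\kappa)/2,\dots$ for as long as $\Delta\ge24J\kappa$. They run simultaneously, each using fresh randomness and the lists of the earlier stages. There are at most $C\nu$ stages, so the final deficit is at most $C\nu\kappa$ and the expected list size is at most $C\nu^2$.

Finally, take the union of $\lceil2\nu\rceil$ independent runs, halting each before it exceeds twice this size bound. By Markov's inequality, all runs are halted with probability at most $2^{-2\nu}\le e^{-\nu}$. $\square$

## 4 Analysis

We first bound the regret of SPS. We then derive the separations, and finally show that no MDP admits a substantially larger one.

**Theorem 1.** *Against an oblivious adversary, the regret of SPS is at most*

$$
CL\big(\gamma DR+\nu\sigma+\nu^{5/2}U\big).
$$

*Proof.* We work with gains. Let $\mathrm{OPT}$ be the total gain of the best policy. Let $\mathcal G$ record which episodes are training episodes and what happens in them. Since the adversary is oblivious, $\mathcal G$ is independent of the secret and of the other random draws. The values $b_t$ and the live set in episode $t$ are determined by the training before $t$. We will discard events of total probability $C/T$, which cost at most $C$.

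*Step 1: the local learners.* With probability $1-C/T$, the following hold for every $t$ and every node $x$ that is live in episode $t$.

(i) On every subinterval of $[1,t]$, a fixed policy started at $x$ gains at most $R$ more than the sum of the $b_s(x)$.

(ii) If $R<T$, then $|\widehat B_t(x)-B_t(x)|\le R$.

Claim (i) is trivial for leaves and when $R=T$. Otherwise apply Lemma 1 with $\rho=\rho_x$, continuing the training fictitiously if $x$ ceases to be live. At depth $d\ge1$ we have $\Gamma=k^{D-d+1}$ and $\log|\mathcal E|\le2n^{D-d}\log k$, and there are $mn^dk^{d-1}$ states. At the root we have $\Gamma=mk^D$ and $\log|\mathcal E|\le\log m+2n^D\log k$. In both cases the bound is at most $R$.

Claim (ii) is Freedman's inequality with a union bound. The increments are at most $1/\rho_x\le(D+2)N/\gamma$ in absolute value, and their conditional variances sum to at most $T/\rho_x$. The square-root term dominates because $R<T$.

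*Step 2: the cost of exploration.* Let $d_t(x,a)=\bar b_t(x,a)-b_t(x)$. Suppose a pair is live in exactly the episodes $1,\dots,\tau$. It was not removed at time $\tau-1$, so (ii) gives

$$
\sum_{t\le\tau}d_t(x,a)\ge-6R-1\ge-7R .
$$

This also holds trivially when $R=T$.

Consider either the training walks or the probing walks. Let $q(x,a)$ be the probability that such a walk, with nothing removed and averaged over the secret, uses $(x,a)$ before exiting. Then $\sum q(x,a)\le D+1$. By telescoping, the expected gain of the walk in episode $t$, given the earlier training, is

$$
b_t(o)+\sum_{(x,a)\text{ live in episode }t}q(x,a)\,d_t(x,a).
$$

The sum over $t$ is at least $B_T(o)-7(D+1)R\ge\mathrm{OPT}-CDR$. Training and probing together have probability at most $2\gamma$, so they contribute at most $C\gamma DR$ to the regret.

*Step 3: the values being estimated.* Define

$$
G_{i,t}(z)=B_t(x(i,z))\,\mathbb I\{x(i,z)\text{ is live in episode }t\},\qquad F_i(t)=V(G_{i,t}).
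$$

For $s<t$ we have $G_{i,t}(z)-G_{i,s}(z)\le B_t(x(i,z))-B_s(x(i,z))$. Taking a policy that is optimal for $G_{i,t}$ shows that

$$
\text{some extended policy with index }i\text{ gains at least }F_i(t)-F_i(s)\text{ on }(s,t]. \tag{3}
$$

We also claim that

$$
\min\{\max_iF_i(T),\,F_0(T)+R\}\ge\mathrm{OPT}. \tag{4}
$$

Since $F_0(T)=B_T(o)$, the second term is covered by (i). For the first, take an optimal deterministic policy. Make it exit at the first state $x$ where its pair $(x,a)$ is not live in episode $T$.

Such an $x$ is live in episode $T$, and $(x,a)$ was removed at some time $\tau<T$. By (i) and (ii), the original policy gains at most $\bar B_\tau(x,a)+R\le B_\tau(x)-R$ from $x$ on $[1,\tau]$. By (i), it gains at most $B_T(x)-B_\tau(x)+R$ on $(\tau,T]$. Exiting at $x$ in every episode is therefore no worse. The modified policy stops only at live nodes, which proves (4).

*Step 4: accuracy of the estimates.* Fix $i$ and $t$, and condition on $\mathcal G$ and the secret. Consider the counters retained in the computation of $\widehat F_i(t)$. Each non-training episode $s\le t$ independently increases counter $w$ with probability $\alpha\theta_wb_s(x(i,z(w)))$.

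Let $G'_{i,t}$ be defined like $G_{i,t}$, but with the sum restricted to non-training episodes. Apply Lemma 2 and average over the secret using Jensen's inequality. This gives

$$
|(1-\gamma)\widehat F_i(t)-V(G'_{i,t})|\le\sigma
$$

except with probability $\sqrt2(mT)^{-2}$.

By Azuma's inequality at every node, $\|G'_{i,t}/(1-\gamma)-G_{i,t}\|_\infty\le C\sqrt{T\log(NT)}\le CU$ for all $i$ and $t$, with probability $1-C/T$. The map $V$ is positively homogeneous and 1-Lipschitz in the supremum norm. So, with probability $1-C/T$,

$$
|\widehat F_i(t)-F_i(t)|\le\varepsilon:=C(\sigma+U)\qquad\text{for all }i,t. \tag{5}
$$

*Step 5: exploitation.* No policy reaches a given leaf with probability above $n^{-D}$. Experts enter unlisted copies only through $\mathcal B_o$. Hence Lemma 1 applies to $\mathcal B^\star$ with

$$
\Gamma=1+C\nu^3k^D,\qquad\log|\mathcal E|\le\log(m+1)+2n^D\log K,\qquad\rho\ge1/2.
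$$

Its regret on every interval is at most $C\nu^{3/2}U\le\kappa-2\varepsilon$. By (3) and (5), the total $\sum_t\langle p_t,g_t\rangle$ for its mixtures $p_t$ is at least the value of every plan for the sequences $\widehat F_i$.

These sequences depend only on training and probing, so they are independent of the randomness of the shortlist rule. By (3), (5) and the monotonicity of $F_0$, they satisfy the step conditions of Proposition 2.

By (4), the total of $\mathcal B^\star$ is thus at least $\mathrm{OPT}-C\nu\kappa$, except with probability $e^{-\nu}\le U/R$. In the exceptional case, the single segment with label 0 still gives $\mathrm{OPT}-R-2\kappa$. Exploitation therefore contributes at most $C\nu\kappa$ to the regret. Adding Step 2 and multiplying by $L$ completes the proof. $\square$

**Theorem 2.**

*(a) For every $L\ge2$ and $|\mathcal A|\ge2$, there is an MDP such that, for $|\mathcal X||\mathcal A|\le T\le\frac12|\mathcal X||\mathcal A|^L$,*

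$$
\mathfrak R^{\rm ad}_T\ge c\sqrt{|\mathcal X||\mathcal A|T},\qquad
\mathfrak R^{\rm obl}_T\le\frac{C(L\log|\mathcal A|)^{7/2}}{|\mathcal A|^{(L-1)/2}}\sqrt{|\mathcal X||\mathcal A|T}.
$$

*(b) There are arbitrarily large MDPs with a constant number of actions, bounded branching and $L=O(\log|\mathcal X|)$ such that, for all $T\ge(|\mathcal X||\mathcal A|)^2$,*

$$
\mathfrak R^{\rm ad}_T\ge c\sqrt{|\mathcal X||\mathcal A|T},\qquad
\mathfrak R^{\rm obl}_T\le\frac{C\log^4T}{|\mathcal X|^{c}}\sqrt{|\mathcal X||\mathcal A|T}.
$$

*Proof.* We first show that $\mathfrak R^{\rm ad}_T\ge c\sqrt{NT}$ in every $M(m,k,n,D)$ when $T\ge N$. Let $n_0=\lceil8T/N\rceil\le9T/N$ and $\Delta=\sqrt{N/T}/320$. Draw independent uniform signs $\xi_z$ for the leaves. It suffices to bound the regret averaged over $\xi$, against a policy that may depend on $\xi$.

All losses before the last step are zero. The loss at $z$ is Bernoulli with mean $1/2-\Delta\xi_z$ until $z$ has been visited $n_0$ times. After that the leaf is *switched off*, and its mean is $1/2$.

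Let $N_z$ be the number of visits to $z$. The learner's expected loss is

$$
T/2-\Delta\sum_z\mathbb E\big[\xi_z\min\{N_z,n_0\}\big].
$$

Flipping $\xi_z$ changes the law of the observations by at most $16n_0\Delta^2$ in relative entropy. By Pinsker's inequality, the change in total variation is at most $1/36$. Each expectation above is then at most $n_0/72$, and the learner loses at least $T/2-T\Delta/8$.

The comparator acts uniformly until the last step. There it draws an ordered pair of distinct actions, and plays the first if its sign is positive and the second otherwise. Its expected sign is $1/2$, and for every $\xi$ it reaches each leaf with probability at most $2/N$. At most $N/8$ leaves are ever switched off. Its expected loss is therefore at most $T/2-T\Delta/4$, and the regret is at least $T\Delta/8$.

For (a), take $D=1$, $m=k^{L-1}$ and $n$ large, and use Proposition 1(a). The stated range lies within $N\le T\le mN$. Put $Q=\sqrt{NT/m}$. Then

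$$
\gamma R\le Q,\qquad\sigma\le Q,\qquad cQ\le U\le CQ\sqrt{\log k}.
$$

Also $R/U\le Cm$, so $\nu\le CL\log k$. Theorem 1 gives the claim.

For (b), take $k$ and $n$ from Proposition 1(b), and let $D=6H$. Then $m=k^{D/6}$ is a fixed positive power of $N$. Since $\alpha\ge1/(3m^2)$ and $T\ge N^2$, the condition $\alpha T\ge(2Kn)^D$ holds. Again with $Q=\sqrt{NT/m}$,

$$
\sigma\le Ck^{D/3}n^{D/2}m\sqrt T\log T=CQ\log T,\qquad U\le CQ\sqrt{\log T},\qquad\gamma DR\le CQ\log^2T .
$$

Both $L$ and $\nu$ are at most $C\log T$, so Theorem 1 gives regret at most $CQ\log^4T$. $\square$

Theorem 2(a) is the lower bound in (1). The upper bound holds for arbitrary transition kernels.

**Theorem 3.** *For every layered MDP $M$ and every $T$,*

$$
\mathfrak R^{\rm ad}_T(M)\le C|\mathcal A|^{(L-1)/2}\,\mathfrak R^{\rm obl}_T(M).
$$

*Proof.* Put $f(u)=u/\sqrt{1+u/k}$. We compare both regrets with sums of $f$.

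*The adaptive upper bound.* We use a shifted version of the square-root regularizer of [2, 10]. Let

$$
\phi(q)=\sum_{x,a}\big(\sqrt{1+Tq(x,a)}-1\big),
$$

and let $\Phi$ be its maximum over occupancy measures. Play the occupancy measure $q_t$ that minimizes $\sum_{s<t}\langle q,\hat\ell_s\rangle-\phi(q)$, where

$$
\hat\ell_t(x,a)=\frac{\ell_t(x,a)\,\mathbb I\{(x,a)\text{ is visited in episode }t\}}{q_t(x,a)+1/T}.
$$

Let $\mathsf D$ be the Bregman divergence of $-\phi$. The standard bound for Follow-the-Regularized-Leader [13, Chapter 28] gives

$$
\sum_t\langle q_t-q,\hat\ell_t\rangle\le\Phi+\sum_t\big(\langle q_t-q_{t+1},\hat\ell_t\rangle-\mathsf D(q_{t+1},q_t)\big).
$$

A coordinate that increases contributes at most zero to the last sum. The second derivative of $-\phi$ is decreasing in each coordinate, so any other coordinate contributes at most $2\hat\ell_t^2(1+Tq_t)^{3/2}/T^2$. The conditional mean of this quantity is at most $2q_t/\sqrt{1+Tq_t}$.

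The estimates are biased downwards, which costs the learner at most $q_t/(1+Tq_t)$ per coordinate. Since $u/\sqrt{1+u}\le2(\sqrt{1+u}-1)$, the regret is at most $7\Phi$. Concavity over the actions of each state then yields

$$
\mathfrak R^{\rm ad}_T\le7\max_q\sum_{h<L}\sum_{x\in\mathcal X_h}f(Tq(x)). \tag{6}
$$

*The oblivious lower bound.* Fix $h<L$ and a deterministic policy $\pi$. Write $u_x=Tq^\pi(x)$ for $x\in\mathcal X_h$. We show that

$$
\mathfrak R^{\rm obl}_T\ge c\sum_{x\in\mathcal X_h}f(u_x). \tag{7}
$$

Before layer $h$, the actions of $\pi$ cost 0 and all others cost 1. After layer $h$, all losses vanish. In layer $h$, losses are Bernoulli with mean $1/2$, except at one uniformly random action $a_x$ per state. That action has mean $1/2-\Delta_x$, where $\Delta_x=\frac1{48}(1+u_x/k)^{-1/2}$. Let $\mathfrak r$ be the average regret against following $\pi$ and then playing $a_x$.

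The value function of this comparator lies in $[1/4,1/2]$ up to layer $h$. Thus each deviation from $\pi$ adds at least $3/4$ to the regret, and each wrong action at $x$ adds $\Delta_x$. Let $N_x$ count the visits to $x$, and let $N'_x$ count those in episodes with a deviation. Then

$$
\mathfrak r\ge\tfrac34\sum_x\mathbb EN'_x,\qquad\mathbb EN_x\le u_x+\mathbb EN'_x .
$$

Let $p_x$ be the best probability of guessing $a_x$ from the complete history. In any episode, the conditional probability of reaching $x$ without a deviation is at most $q^\pi(x)$. These shortfalls sum to the probability of a deviation, and a deviation costs more than any $\Delta_x$. No information arrives in an episode before layer $h$. Hence we also have

$$
\mathfrak r\ge\sum_xu_x\Delta_x(1-p_x).
$$

Put $n_x=\lceil16(k+u_x)\rceil$, and stop the history just before observation $n_x+1$ at $x$. Compare with the environment that has no good action at $x$. The relative entropy from that environment to the true one, averaged over $a_x$, is at most $4\Delta_x^2n_x/k$. Pinsker's inequality gives

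$$
p_x\le1/k+1/8+\mathbb P[N_x>n_x].
$$

So either $p_x\le3/4$, or $\mathbb EN_x\ge n_x/8\ge2u_x$ and therefore $\mathbb EN'_x\ge u_x$. Adding the two lower bounds on $\mathfrak r$ gives $2\mathfrak r\ge\frac14\sum_xu_x\Delta_x$, which proves (7).

*The comparison.* Given $q$, let $q'=(q+q^{\rm unif})/2$. Write $q'=\mathbb Eq^\pi$ for a random deterministic policy $\pi$. For $x\in\mathcal X_h$, every policy satisfies $q^\pi(x)\le k^hq^{\rm unif}(x)\le2k^hq'(x)$. Therefore

$$
\mathbb Ef(Tq^\pi(x))\ge\frac{Tq'(x)}{\sqrt{1+2k^hTq'(x)/k}}\ge\frac{f(Tq'(x))}{\sqrt{2k^h}}\ge\frac{f(Tq(x))}{2\sqrt{2k^h}} .
$$

By (7), layer $h$ contributes at most $Ck^{h/2}\mathfrak R^{\rm obl}_T$ to (6). Summing over $h\le L-1$ completes the proof. $\square$

## 5 Conclusions and future work

**Comparison with previous results** Work following O-REPS has treated unknown transitions [9] and high-probability bounds against adaptive adversaries [14]. The worst-case rate with unknown transitions was recently determined up to logarithmic factors [15, 26]. These rates describe the hardest MDP of a given size, so they do not reveal the gap in (1).

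Separations between the two adversaries are known under further restrictions or other objectives. Examples are realizable mistake bounds for pattern classes [7], prediction with bounded memory [19], simultaneous static and dynamic regret [21], and policy regret [1]. Our separation uses ordinary regret, an unrestricted learner, and arbitrary losses in $[0,1]$ on a known tabular MDP. That an optimal value can be easier to estimate than an optimal policy was shown for linear contextual bandits by Kong et al. [12]. Theorem 1 converts an advantage of this kind into a regret bound for arbitrary loss sequences.

**Lower bounds** The natural approach to the problem-dependent question of Zimin and Neu [27] is to tune mirror descent to the MDP and prove a matching lower bound. Theorem 2(b) shows that this cannot succeed in their model with any analysis that remains valid against adaptive adversaries. Every such bound is too large by a power of $|\mathcal X|$ on some MDP, for all $T$ from $(|\mathcal X||\mathcal A|)^2$ up to $\exp(|\mathcal X|^{c})$. On those same MDPs, O-REPS is optimal against adaptive adversaries up to logarithmic factors.

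We have not characterized $\mathfrak R^{\rm obl}_T(M)$ for every $M$. The MDPs that attain the sharp ratio have very large state spaces, and the exponent $c$ in Theorem 2(b) is small. We also leave open whether the gap persists as $T\to\infty$ for a fixed MDP, and whether it occurs with deterministic transitions.

**SPS vs. O-REPS** The guarantee of O-REPS survives even if the adversary sees the algorithm's entire state before each episode. SPS relies on random choices that stay independent of the losses for the whole run: which actions it probes closely, and which copies it shortlists. The adversary in the proof of Theorem 2 defeats such commitments by switching off whatever the learner visits often. Equation (1) measures the most that they can be worth.

## Supplementary Material

Lemma 1 combines known techniques. Its use in Figure 2, where local learners are trained by a separate exploration walk for each depth, follows the balanced sampling of Bai et al. [4].

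*Proof of Lemma 1.* Put $f_t=1-g_t$ and $u^{\max}_t(z)=\max_eu_{t,e}(z)$, ignoring leaves where the latter vanishes. If leaf $z$ is observed, set

$$
\hat y_t(e)=\frac{u_{t,e}(z)f_t(z)}{\rho p_t(z)+\eta u^{\max}_t(z)}\le\frac1\eta .
$$

If nothing is observed, set $\hat y_t(e)=0$. Start from uniform weights $\omega_1$ and use $p_t=\sum_e\omega_t(e)u_{t,e}$. Define $\mu_t=-\log\sum_e\omega_t(e)\exp(-\eta\hat y_t(e))$, and update

$$
\omega_{t+1}(e)=\frac T{T+1}\,\omega_t(e)\exp\big(\mu_t-\eta\hat y_t(e)\big)+\frac1{(T+1)|\mathcal E|}.
$$

All weights lie between $1/((T+1)|\mathcal E|)$ and 1. Hence every interval $I$ satisfies

$$
\sum_{t\in I}\mu_t\le\eta\sum_{t\in I}\hat y_t(e)+1+\log((T+1)|\mathcal E|). \tag{8}
$$

Let $\beta_t=\eta u^{\max}_t/(\rho p_t+\eta u^{\max}_t)$. Conditionally on the past,

$$
\mathbb E\hat y_t(e)=\sum_zu_{t,e}f_t(1-\beta_t),\qquad
\eta\,\mathbb E\hat y_t(e)^2\le\sum_zu_{t,e}f_t(1-\beta_t)\beta_t .
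$$

Moreover $\sum_zp_t\beta_t\le\eta\Gamma/\rho$. Using $\exp(y)\le1+y+y^2$ and $\exp(-y)\le1-y+y^2/2$ on $[0,1]$, we obtain

$$
\mathbb E\exp(\eta\hat y_t(e))\le\exp(\eta\langle u_{t,e},f_t\rangle),\qquad
\mathbb E\exp(-\mu_t)\le\exp\Big(-\eta\langle p_t,f_t\rangle+\frac{3\eta^2\Gamma}{2\rho}\Big).
$$

Apply Markov's inequality to the resulting supermartingales, and take a union bound over intervals and experts. Together with (8), this bounds the regret on every interval by

$$
\frac{3\eta\Gamma T}{2\rho}+\frac{C\log(|\mathcal E|T/\delta)}{\eta}
$$

with probability at least $1-\delta$. Optimizing $\eta$ proves the lemma. $\square$

Lemma 2 is a dimension-free Poisson approximation of the type proved by Roos [22]. We give a short proof by the Charlier–Parseval method [25].

*Proof of Lemma 2.* Let $\lambda_w=\sum_tp_{t,w}$, and discard coordinates where it is zero. Let $h$ be the density of $Y$ with respect to $Y'$. By Cauchy–Schwarz, it suffices to show that $\mathbb Eh(Y')^2\le2$.

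The Charlier polynomials $\mathsf C_j$ are defined by

$$
\prod_w(1+u_w)^{y_w}e^{-\lambda_wu_w}=\sum_j\mathsf C_j(y)\,u^j/j! .
$$

They form a complete orthogonal system for the law of $Y'$, with squared norms $j!\lambda^j$. Taking the expectation of this identity at $y=Y$ gives $\mathbb E\mathsf C_j(Y)=j!\varphi_j$, where

$$
\varphi(u)=\sum_j\varphi_ju^j=\prod_t(1+\langle p_t,u\rangle)e^{-\langle p_t,u\rangle}.
$$

Let $Z_w$ be independent circular complex Gaussians with $\mathbb E|Z_w|^2=1/\lambda_w$. Parseval's identity and the inequality $|(1+y)e^{-y}|^2\le e^{|y|^2}$ yield

$$
\mathbb Eh(Y')^2=\sum_j\frac{j!\,\varphi_j^2}{\lambda^j}=\mathbb E|\varphi(Z)|^2\le\mathbb E\exp\Big(\sum_t|\langle p_t,Z\rangle|^2\Big).
$$

The exponent is a positive semidefinite form in standard complex Gaussians. Its eigenvalues $\beta_i$ sum to $\sum_{t,w}p_{t,w}^2/\lambda_w\le\sum_w\theta_w/2=1/2$. The last expectation therefore equals $\prod_i(1-\beta_i)^{-1}\le2$. $\square$
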